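# Robin Hood outranked: The deterministic ratio for restricted assignment of temporary tasks is $\sqrt{2n}+\Theta(n^{1/4})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic on-line load balancing of weighted temporary tasks on $n$ processors, with restricted assignment, unknown durations and no reassignment. The best bounds known for this problem are the ratio $2\sqrt n+1$ of the Robin-Hood algorithm and a lower bound of about $\sqrt{2n}$. We give a polynomial-time algorithm with ratio $\sqrt{2n}+(2n)^{1/4}+3$ for every family of task types. We also show that, when all types are allowed, every deterministic algorithm has ratio $\sqrt{2n}+\Omega(n^{1/4})$. This determines the leading constant and the order of the second term. The optimal algorithm uses global information. For local algorithms, which inspect only the processors able to run the new task, we obtain ratio $\frac52\sqrt n+3$ for every family of types, using one time stamp per processor. Given the hierarchy in advance, we obtain local algorithms with ratio $\sqrt{2n}+\frac72$ on directed-graph hierarchies and $\sqrt n+O(\log^2 n)$ on tree hierarchies. The last bound has the best possible leading constant over all trees.

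*Keywords:* Competitive analysis; Load balancing; On-line algorithm; Restricted assignment; Temporary tasks

## 1. Introduction

In on-line load balancing, tasks have to be distributed among $n$ processors without knowledge of the future. We consider *temporary tasks* with *restricted assignment*, which obey the following rules:

- A task arrives with a weight and a type. The type determines which processors are feasible for it.
- It is placed at once on a feasible processor and is never moved.
- It adds its weight to the load of that processor until it departs, which happens without warning.

The cost is the largest load that ever occurs. It is compared with the cost of the best assignment that knows the whole sequence. A standard example is the allocation of calls to the base stations within reach of the callers.

The problem is described by a bipartite graph $G$ joining each type to its feasible processors. Two families of graphs concern us.

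**General case.** Every nonempty set of processors is a type. Azar, Broder and Karlin [2] showed that the greedy algorithm has ratio $\Theta(n^{2/3})$, and that no deterministic algorithm has ratio below $\lfloor\sqrt{2n}\rfloor$. The Robin-Hood algorithm of Azar, Kalyanasundaram, Plotkin, Pruhs and Waarts [4] has ratio $2\sqrt n+1$. Later work treated short sequences [7] and few processors [1]; see [3] for a recent account of the area. To our knowledge, the factor $\sqrt2$ between the two bounds has not been reduced before.

**Hierarchies.** The processors are the nodes of a directed graph. A task addressed to a node may run on any node reachable from it. Bar-Noy, Freund and Naor [5] proved an $\Omega(\sqrt n)$ lower bound already for trees.

Our starting point is the work of Crescenzi, Gambosi, Nicosia, Penna and Unger [6]. They run the greedy algorithm on suitable subgraphs of $G$ and bound its ratio by a parameter of those subgraphs. Their algorithms are *local*: a decision depends only on data kept at the feasible processors. They obtain ratio $2\sqrt{bn}+2$ if $G$ has a $b$-matching, that is, a map from types to feasible processors using no processor more than $b$ times. This gives $2\sqrt n+2$ for hierarchies. In the general case, however, $b$ is exponential in $n$.

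Our main result is that the best deterministic ratio in the general case is
$$\sqrt{2n}+\Theta(n^{1/4}).$$
The upper bound holds for every $G$. It therefore removes the matching hypothesis of [6] and improves on Robin-Hood. The lower bound shows that $\sqrt{2n}+O(1)$ cannot be achieved.

The algorithm attaining this bound is not local, so we also improve the results of [6] by local algorithms:

- Greedy becomes $(\frac52\sqrt n+3)$-competitive on every graph if loads are rounded to powers of two and ties are broken by time stamps. It needs no knowledge of $G$, $n$ or the optimum.
- The general bounds of [6, Theorems 5 and 8] extend to a version of greedy in which processors are shared unequally among groups of types. This lowers the ratio for hierarchies, and asymptotically halves it for trees.

Table 1 collects the results.

**Table 1.** Deterministic competitive ratios for weighted tasks.

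| | This paper | Earlier work |
|---|---|---|
| Any graph | $\sqrt{2n}+(2n)^{1/4}+3$ [Theorem 9] | $2\sqrt n+1$ [4] |
| General case, lower bound | $\sqrt{2n}+\frac{(2n)^{1/4}}{3\sqrt3}-4$ for large $n$ [Theorem 15] | $\lfloor\sqrt{2n}\rfloor$ [2] |
| Any graph, local | $\frac52\sqrt n+3$, with time stamps [Theorem 19] | $\Theta(n^{2/3})$ [2]; $2\sqrt{bn}+2$ given a $b$-matching [6] |
| Hierarchies, local | $\sqrt{2n}+\frac72$ [Theorem 22] | $2\sqrt n+2$ [6] |
| Tree hierarchies, local | $\sqrt n+O(\log^2n)$ [Theorem 23] | $2\sqrt n+2$ [6] |

Three ideas come from Robin-Hood [4]: maintaining a lower bound on the optimum, comparing loads with a threshold, and preferring the processor that crossed the threshold most recently. The new ingredient in the main upper bound is a rule that lets many thresholds work together.

*Paper road map.* Section 1.1 fixes the notation. Section 2 describes and analyzes the main algorithm, and Section 3 proves the lower bound. Section 4 deals with local algorithms and applies them to hierarchies. Section 5 lists open questions.

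### 1.1. Preliminaries and notation

We follow the model of [6]. Let $P$ be the set of $n$ processors and $X$ the set of types. A type $x$ has a nonempty feasible set $\Gamma(x)\subseteq P$. An instance $\sigma$ is a finite sequence of commands. Each command either creates a task, with a type and a positive integer weight, or deletes a task. A task is *alive* between its creation and its deletion.

We write $\mathsf{opt}$ for the least peak load of an off-line assignment of $\sigma$ that never moves a task. An algorithm is *$c$-competitive* if its peak load is at most $c\cdot\mathsf{opt}+O(1)$ on all instances. It is *strictly* $c$-competitive if no additive constant is needed. For a function $g$ on $P$ and a set $A\subseteq P$, we put $g(A)=\sum_{p\in A}g(p)$.

A task of type $x$ is *confined to* $A$ if $\Gamma(x)\subseteq A$. All our upper bounds rest on two facts:

- every task weighs at most $\mathsf{opt}$;
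- at any moment, the alive tasks confined to $A$ weigh at most $|A|\cdot\mathsf{opt}$ in total.

## 2. Staircases and staircase algorithms

Suppose for a moment that $\mathsf{opt}=1$. Robin-Hood fixes a threshold $T$ and guarantees load about $T+K$ as long as fewer than $K$ processors are above the threshold. It fails only if the loads fill a $K\times T$ rectangle. With $T+K=c$, the largest such rectangle has area $c^2/4$. Since the total load is at most $n$, this gives $c\approx2\sqrt n$.

We use many pairs $(T_i,K_i)$ with $T_i+K_i=c$. When one of them fails, the processors involved are protected from further tasks as far as possible, and the next pair takes over. We shall see that all pairs can fail only if, at some moment, the total load is almost the area of the union of the rectangles. This union is close to a triangle of area $c^2/2$.

### 2.1. The staircase algorithm

**Definition 1** *(Staircase).* A *staircase of size $c$* is a sequence of integers $K_1>\dots>K_r\ge1$ with $K_1\le c-1$. Its *thresholds* are $T_0=0$ and $T_i=c-K_i$ for $1\le i\le r$. Its *area* is
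$$K_r+\sum_{i=1}^rK_i\,(T_i-T_{i-1}-1).$$

Note that $T_i-T_{i-1}\ge1$ for all $i$.

*Step* $t$ is the processing of the $t$th arriving task. Let $\lambda_t(p)$ be the load of $p$ just before this task is placed. Put $L_0=0$, and let $L_t$ be the least number such that:

- $L_t$ is at least $L_{t-1}$ and at least the weight of the new task;
- for every $A\subseteq P$, the alive tasks confined to $A$, including the new task if it is confined to $A$, weigh at most $|A|L_t$.

Then $0<L_t\le\mathsf{opt}$ and $\lambda_t(P)<nL_t$. The last requirement says that the alive tasks can be assigned fractionally with maximum load $L_t$. Hence $L_t$ is computable in polynomial time by linear programming.

**Definition 2** *(Levels and ranks).* Let $O_0(t)=P$ for all $t$, and let $O_i(0)=\emptyset$ for $1\le i\le r$. At step $t$ define, for $i=1,\dots,r$ in this order,
$$R_i(t)=\{p\in O_{i-1}(t)\mid\lambda_t(p)\ge T_iL_t\},$$
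$$O_i(t)=\begin{cases}R_i(t)&\text{if }|R_i(t)|\ge K_i,\\ R_i(t)\cap O_i(t-1)&\text{otherwise.}\end{cases}$$
In the first case, level $i$ is *crowded* at step $t$. The *rank* of $p$ at step $t$ is the number of sets containing $p$ in the chain
$$R_1(t)\supseteq O_1(t)\supseteq R_2(t)\supseteq\dots\supseteq R_r(t)\supseteq O_r(t).$$

Thus $R_i$ consists of the processors of rank at least $2i-1$, and $O_i$ of those of rank at least $2i$.

**Definition 3** *(Staircase algorithm).* Keep the processors in a list, initially in any order. At each step:

1. Compute the ranks.
2. Sort the list by nondecreasing rank, preserving the previous order among processors of equal rank.
3. Place the new task on the first feasible processor of the list.

**Remark 4.** If a task is placed on $p$, then it is confined to the set formed by $p$ and the processors that follow $p$ in the sorted list. In particular, a task placed on a processor of $O_i(t)$ at step $t$ is confined to $O_i(t)$.

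### 2.2. Its analysis

The first lemma goes back in time through the steps at which the levels were crowded.

**Lemma 5.** *If the area of the staircase is at least $n$, then level $r$ is never crowded. Consequently $O_r(t)=\emptyset$ for all $t$.*

**Proof.** Suppose that level $r$ is crowded at step $t_r$. For $i=r-1,\dots,1$, let $t_i$ be the last step, not later than $t_{i+1}$, at which level $i$ is crowded. Such a step exists: the set $O_i$ starts empty, it gains elements only when level $i$ is crowded, and $O_i(t_{i+1})\supseteq R_{i+1}(t_{i+1})\ne\emptyset$. Put
$$B_i=R_i(t_i)=O_i(t_i),\qquad b_i=|B_i|\ge K_i,\qquad y_i=\frac{\lambda_{t_i}(B_i)}{L_{t_i}}.$$

Fix $i<r$. By the choice of $t_i$,
$$B_{i+1}\subseteq O_i(u)\subseteq B_i\qquad\text{for }t_i\le u\le t_{i+1}.$$
By Remark 4, every task placed on $B_{i+1}$ at a step $u$ with $t_i\le u<t_{i+1}$ is confined to $B_i$. Those among them that are alive at step $t_{i+1}$ therefore weigh at most $b_iL_{t_{i+1}}$. Every other task on $B_{i+1}$ at step $t_{i+1}$ was already there at step $t_i$. Hence
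$$\lambda_{t_{i+1}}(B_{i+1})\le\lambda_{t_i}(B_{i+1})+b_iL_{t_{i+1}}.$$
Dividing by $L_{t_{i+1}}\ge L_{t_i}$ gives $\lambda_{t_i}(B_{i+1})/L_{t_i}\ge y_{i+1}-b_i$. Each processor of $B_i\setminus B_{i+1}$ has load at least $T_iL_{t_i}$ at step $t_i$, so
$$y_i\ge y_{i+1}-b_i+(b_i-b_{i+1})T_i.\tag{1}$$

We also have $y_r\ge b_rT_r$. Adding this to the inequalities (1), we obtain
$$y_1\ge b_rT_r+\sum_{i=1}^{r-1}\big((b_i-b_{i+1})T_i-b_i\big)=b_r+\sum_{i=1}^rb_i(T_i-T_{i-1}-1).$$
All coefficients on the right are nonnegative, and $b_i\ge K_i$. Thus $y_1$ is at least the area, and hence at least $n$. This contradicts $\lambda_{t_1}(P)<nL_{t_1}$. □

The second lemma shows that a processor of odd rank has few followers and acquires no new ones.

**Lemma 6.** *Suppose that $p$ has rank $2j-1$ at step $u\ge2$. Then:*

1. *$|R_j(u)|\le K_j-1$;*
2. *$p$ had rank at most $2j-1$ at step $u-1$;*
3. *every processor that follows $p$ in the sorted list of step $u$ also followed $p$ in that of step $u-1$.*

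**Proof.** Since $p\in R_j(u)\setminus O_j(u)$, level $j$ is not crowded at step $u$. This is (1). It also gives $O_j(u)=R_j(u)\cap O_j(u-1)$. Hence $p\notin O_j(u-1)$, which is (2).

Let $q$ follow $p$ at step $u$. If they have the same rank at that step, sorting preserved their order. Otherwise $q\in O_j(u)\subseteq O_j(u-1)$. Then $q$ had larger rank than $p$ at step $u-1$, and so it followed $p$. □

**Theorem 7.** *For a staircase of size $c$ and area at least $n$, the staircase algorithm is strictly $c$-competitive on every graph with $n$ processors.*

**Proof.** Suppose that the task of step $t$ is placed on $p$. We show that the resulting load of $p$ is at most $cL_t$.

All ranks are zero at step 1. So there is a last step $v\le t$ at which $p$ has even rank, say $2i$. By Lemma 5, $i<r$. Since $p\in O_i(v)\setminus R_{i+1}(v)$, we have $\lambda_v(p)<T_{i+1}L_v$. Allowing for the task of step $v$, the tasks placed on $p$ up to and including step $v$ contribute at most
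$$(T_{i+1}+1)L_t\tag{2}$$
to its final load. If $v=t$ we are done, because $K_{i+1}\ge1$.

Otherwise, $p$ has odd rank at all steps $v+1,\dots,t$. Let $2j-1$ be its rank at step $v+1$. Lemma 6(2) gives $2i\le2j-1$, so $j\ge i+1$. Let $Z$ consist of $p$ and its followers at step $v+1$. Then $Z\subseteq R_j(v+1)$, and Lemma 6(1) gives $|Z|\le K_j-1$.

By Lemma 6(3) and Remark 4, every task placed on $p$ at steps $v+1,\dots,t$ is confined to $Z$. Those alive at step $t$ weigh at most $(K_j-1)L_t$. Together with (2), the load of $p$ is at most
$$(T_{i+1}+1+K_j-1)L_t\le(T_j+K_j)L_t=cL_t.\qquad\square$$

### 2.3. Choosing a good staircase

Compared with a triangle, a staircase with steps of width $d$ loses about $cd/2$ in area because it is coarse. It loses another $c^2/(2d)$ or so through the terms $-1$ in Definition 1. We balance the two losses.

**Lemma 8.** *For every $n\ge1$ there is a staircase of size $\sqrt{2n}+(2n)^{1/4}+3$ and area at least $n$.*

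**Proof.** Put
$$\nu=(2n)^{1/4},\quad z=\nu^2+\nu+2,\quad d=\lceil\sqrt z\,\rceil,\quad r=\lfloor z/d\rfloor,\quad e=z-rd.$$
Then $d\ge2$, $r\ge1$ and $0\le e<d$. Take $c=z+1$ and $K_i=(r+1-i)d$. We have $T_1=e+1$, and $T_i-T_{i-1}=d$ for $i\ge2$. Twice the area is therefore at least
$$\begin{aligned}2erd+(d-1)d\,r(r-1)&\ge\Big(1-\frac1d\Big)\,rd\,(rd+2e-d)\\&=\Big(1-\frac1d\Big)\big(z(z-d)+e(d-e)\big)\\&\ge z\Big(z+1-d-\frac zd\Big).\end{aligned}$$
Now $d+z/d=2\sqrt z+(d-\sqrt z)^2/d\le2\sqrt z+\frac12$. Also $\sqrt z\le\nu+1$, because $\nu\ge1$. So twice the area is at least
$$(\nu^2+\nu+2)\Big(\nu^2-\nu+\frac12\Big)=\nu^4+\frac32\nu(\nu-1)+1\ge2n.\qquad\square$$

Theorem 7 and Lemma 8 yield the main upper bound.

**Theorem 9.** *There is a deterministic polynomial-time algorithm for weighted temporary tasks that is strictly $\big(\sqrt{2n}+(2n)^{1/4}+3\big)$-competitive on every graph with $n$ processors.*

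For small $n$, other staircases are better. The one with $r=1$, $K_1=\lceil\sqrt n\,\rceil$ and $T_1=n/K_1$ has area $n$ and size less than $2\sqrt n+1$. Hence Theorem 7 improves on the bound of [4] for every $n$.

## 3. A lower bound for the general case

We now show that a term of order $n^{1/4}$ is unavoidable. Fix a deterministic algorithm, and let all tasks have weight 1.

The adversary gives every task an *owner*. This is a feasible processor, chosen so that tasks alive at the same time have different owners. The owners form an off-line assignment of load 1. The algorithm never sees them, so the adversary may postpone choosing an owner until it has seen further decisions. Once chosen, an owner does not change. A processor is *free* if it owns no alive task.

**Definition 10** *(Tower).* A *tower of height $h$* consists of a processor $u$, its *base*, and $h$ alive tasks that the algorithm has placed on $u$, none of which is owned by $u$. Its *ground* is the set of $h+1$ processors formed by $u$ and the owners of these tasks.

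Two towers of height $h$ with free bases can be turned into one of height $h+1$. This leads to the bound $\sqrt{2n}$ of [2]. To do better, we use the bases of taller towers as *guards*. If the algorithm places a task on a guard, a taller tower grows. If it avoids the guards, they can own surplus tasks. The adversary can then repeat one request many times and keep the most concentrated part of the outcome.

**Definition 11.** Let $f(h,k)$ be the least $N$ with the following property. After any history, let $F$ and $W$ be disjoint sets of free processors with $|F|\ge N$ and $|W|=k$. Then the adversary has a finite strategy that chooses owners in $F\cup W$ and deletes only tasks it has itself created. At its end, the newly created tasks still alive are either

- the tasks of a tower of height $h$ whose ground lies in $F$, or
- a single task, placed on a processor of $W$ and owned by a processor of $F$. We call this outcome a *hit*.

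Clearly $f(0,k)\le1$. When a strategy ends with a tower, the base is free, and so are all processors of $F\cup W$ outside the ground.

**Lemma 12.** *For all $h,k\ge0$,*
$$f(h+1,k)\le\max\{f(h,k),\;h+1+f(h,k+1)\}.$$

**Proof.** Run the strategy for $(h,k)$, and stop if it ends with a hit. Otherwise we have a tower with base $u$. Remove its ground from $F$, and run the strategy for $(h,k+1)$ with guards $W\cup\{u\}$. There are three outcomes.

- A hit on $u$ raises the first tower to height $h+1$.
- After a hit on $W$, we delete the first tower and are left with a hit.
- If a second tower arises, with base $v$, we create a task with feasible set $\{u,v\}$. Its owner is the base that the algorithm does not choose. We delete the tower on that base, and the other tower now has height $h+1$. □

**Lemma 13.** *If $d\ge1$ and $d(d-1)\le k$, then $f(h+d,k)\le d(h+1)+f(h,k)$ for all $h\ge0$. Consequently, for every integer $g\ge0$,*
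$$f(g,k)\le1+g+\tfrac12\big(g-\tfrac d2\big)^2.\tag{3}$$

**Proof.** Build $d+1$ towers of height $h$ in succession, each in the part of $F$ outside the earlier grounds. If an attempt ends with a hit, delete the earlier towers and stop. Otherwise let $B$ be the set of the $d+1$ bases. Create $d^2$ tasks with feasible set $B\cup W$. This set consists of $k+d+1>d^2$ free processors.

Suppose that one of these tasks is placed on $W$. Give it an owner in $B$, and give the others distinct owners among the remaining processors of $B\cup W$. Deleting the others and all the towers leaves a hit.

Suppose instead that all are placed on $B$. Since $(d+1)(d-1)<d^2$, some $u\in B$ receives at least $d$ of them. Give $d$ of these tasks the owners $B\setminus\{u\}$. Give the remaining $d(d-1)\le k$ tasks distinct owners in $W$. Delete these remaining tasks and all towers except the one on $u$. That tower now has height $h+d$, which proves the first claim.

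For (3), write $g=qd+e$ with $0\le e<d$. Apply the first claim once with $e$ in place of $d$ if $e>0$, and then $q$ times with $d$. This gives
$$f(g,k)\le1+e+\sum_{j=0}^{q-1}d(e+jd+1)=1+g+\tfrac12\big(g(g-d)+e(d-e)\big).$$
Finally, $e(d-e)\le d^2/4$. □

We use Lemma 12 for the top $m$ units of height, which supplies guards, and Lemma 13 for the rest.

**Lemma 14.** *Let $g,m\ge1$ be integers, $h=g+m$ and $D=\lfloor\sqrt m\rfloor$. Then*
$$2f(h,0)\le h^2-gD+2h+2.$$

**Proof.** Put $N_0=1+g+\frac12(g-D/2)^2$. We show by induction on $i$ that, for $i,k\ge0$ with $i+k\le m$,
$$f(g+i,k)\le N_0+(m-i-k)g+\sum_{j=1}^i(g+j).\tag{4}$$

Let $i=0$, and put $a=m-k$ and $d=\max\{1,D-a\}$. Then $d(d-1)\le k$. This is trivial if $d=1$, and otherwise $d(d-1)\le(D-a)D\le m-a$. Moreover,
$$(g-d/2)^2-(g-D/2)^2\le(D-d)g\le ag.$$
So (3) implies (4).

For the inductive step, let $i+1+k\le m$ and apply Lemma 12 with height $g+i$. By (4) for $(i,k+1)$, the second term of the maximum is at most the bound claimed for $(i+1,k)$. By (4) for $(i,k)$, so is the first term, since $g\le g+i+1$.

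Taking $i=m$ and $k=0$ gives
$$2f(h,0)\le2N_0+2mg+m(m+1)=h^2-gD+2+2g+m+D^2/4.$$
The lemma follows because $D^2/4\le m$. □

**Theorem 15.** *In the general case, for all sufficiently large $n$, every deterministic algorithm for weighted tasks has competitive ratio at least*
$$\sqrt{2n}+\frac{(2n)^{1/4}}{3\sqrt3}-4.$$
*For unit weights, the same bound holds for the strict competitive ratio.*

**Proof.** Put $\kappa=1/(3\sqrt3)$. For $h\ge3$, take $m=\lfloor h/3\rfloor$ in Lemma 14. Then $g\ge2h/3$ and $D\ge\sqrt{h/3}-2$, so $gD\ge2\kappa h^{3/2}-4h/3$. Hence
$$2f(h,0)\le h^2-2\kappa h^{3/2}+4h\le\big(h-\kappa\sqrt h+3\big)^2.$$

Let $\nu=(2n)^{1/4}$, assume $\kappa\nu\ge4$, and choose $h=\lfloor\nu^2+\kappa\nu-3\rfloor$. Then $h\ge\nu^2$, so $h-\kappa\sqrt h+3\le\nu^2$. It follows that $f(h,0)\le n$.

Start from the empty system with $F=P$ and $W=\emptyset$. A hit is impossible, so the adversary builds a tower of height $h>\nu^2+\kappa\nu-4$, while $\mathsf{opt}=1$.

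The same strategy works when all tasks have a common weight $M$. Letting $M$ grow makes any additive constant irrelevant. □

**Corollary 16.** *The best deterministic competitive ratio for weighted temporary tasks in the general case is $\sqrt{2n}+\Theta(n^{1/4})$.*

## 4. Local algorithms

The staircase algorithm needs the value $L_t$ and the sizes of the sets $R_i(t)$. The algorithms of this section consult only the feasible processors of the new task.

### 4.1. The coarse greedy algorithm

We apply the tie-breaking rule of Robin-Hood at all powers of two simultaneously. This makes an estimate of the optimum unnecessary.

**Definition 17** *(Coarse greedy algorithm).* The *class* of a processor with load $l$ is $\lfloor\log_2l\rfloor$, or $-\infty$ if $l=0$. Its *stamp* is the index of the last command that changed its class, or 0 if there is none. A new task is placed on a feasible processor of lowest class. Among those, one with the largest stamp is chosen.

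Only the order of the stamps matters, so a common clock suffices.

**Lemma 18.** *Let $T=2^j$ with $j$ an integer. Suppose that a task is placed on $p$, and that no load has reached $2T$ before. Then the new load of $p$ is at most $T+\mathsf{opt}+n\cdot\mathsf{opt}^2/T$.*

**Proof.** This is clear if the load of $p$ was below $T$. Otherwise $p$ has class $j$; let $e$ be its stamp. No higher class has occurred, so command $e$ raised the load of $p$ from below $T$ to at most $T+\mathsf{opt}$. Let $Z$ be the set of processors with load at least $T$ just after command $e$. Then $|Z|\le n\cdot\mathsf{opt}/T$.

Consider a task placed on $p$ after command $e$, up to and including the present one. When it arrived, each of its feasible processors had class $j$ and stamp at most $e$, since otherwise $p$ would not have been chosen. So the task is confined to $Z$. The alive tasks of this kind weigh at most $|Z|\cdot\mathsf{opt}$. □

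**Theorem 19.** *The coarse greedy algorithm is strictly $(\frac52\sqrt n+3)$-competitive on every graph with $n$ processors.*

**Proof.** Let $M>0$ be the peak load, and let $T$ be the power of two with $T\le M<2T$. Put $\tau=T/\mathsf{opt}$.

Apply Lemma 18 with $T/2$ to the first command that brings a load to $T$ or more. It gives $\tau\le\tau/2+1+2n/\tau$, whence
$$\tau\le1+\sqrt{1+4n}\le2\sqrt n+2.$$

If $\tau\le\sqrt n$, then $M/\mathsf{opt}<2\sqrt n$. Otherwise, Lemma 18 with $T$ gives $M/\mathsf{opt}\le\tau+1+n/\tau$. This expression increases with $\tau$ for $\tau\ge\sqrt n$, so it is at most $2\sqrt n+3+\frac12\sqrt n$. □

### 4.2. Sub-greedy with shares

The sub-greedy\* algorithm of [6] splits the types into groups and balances each group separately. Its bound adds up the worst loads of the groups, although these may occur on different processors. We let each group use the room that the others leave.

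**Definition 20** *(Sub-greedy with shares).* Partition $X$ into groups $X_1,\dots,X_k$, and choose *shares* $s_i\colon P\to[0,\infty)$. For each $x\in X_i$, choose a nonempty set $U(x)\subseteq\Gamma(x)$ on which $s_i$ is positive. A task of type $x\in X_i$ is placed on a processor $p\in U(x)$ minimizing $l^i(p)/s_i(p)$, where $l^i(p)$ is the load on $p$ due to group $i$.

As in [6], for $x\in X_i$ let $A(x)$ be the union of the sets $\Gamma(x')$ over all $x'\in X_i$ with $U(x')\cap U(x)\ne\emptyset$.

**Theorem 21.** *If $s_i(U(x))\ge|A(x)|-1$ for all $i$ and all $x\in X_i$, then sub-greedy with shares is strictly competitive with ratio*
$$k+\max_{p\in P}\sum_{i=1}^ks_i(p).$$

**Proof.** Suppose that a task of type $x\in X_i$ and weight $w$ is placed on $p$. Put $\theta=s_i(p)/s_i(U(x))\le1$. The new task and all tasks of group $i$ on $U(x)$ are confined to $A(x)$. Before the placement, the choice of $p$ therefore gives
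$$l^i(p)\le\theta\,l^i(U(x))\le\theta\,(|A(x)|\,\mathsf{opt}-w).$$
Afterwards,
$$l^i(p)\le\theta|A(x)|\,\mathsf{opt}+(1-\theta)w\le\big(\theta(|A(x)|-1)+1\big)\mathsf{opt}\le(s_i(p)+1)\,\mathsf{opt}.$$
This bound thus holds at all times, and we sum it over $i$. □

The proof is the averaging argument of [6] with weights. Constant shares give back Theorems 5 and 8 of that paper.

### 4.3. Application to hierarchies

A directed graph on $P$ defines one type $x_p$ for each processor $p$. The set $\Gamma(x_p)$ consists of the processors reachable from $p$, including $p$. Put $\delta(p)=|\Gamma(x_p)|$.

Following [6], we separate the types by degree. Given an integer $c$, call $p$ and $x_p$ *low* if $\delta(p)<c$. Let $X_1$ contain the low types and $X_2$ the others. We always take $U(x)=\Gamma(x)$ for $x\in X_2$. The remaining sets and the shares are computed from the hierarchy in advance.

**Theorem 22.** *On every directed-graph hierarchy, sub-greedy with suitable shares is strictly $(\sqrt{2n}+\frac72)$-competitive.*

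**Proof.** Let $c=\lceil\sqrt{2n}+\frac12\rceil$. For low $p$, let $U(x_p)$ be the strongly connected component $C(p)$ of $p$, and put $s_1(p)=\delta(p)/|C(p)|$. For other $p$, put $s_1(p)=0$. Let $s_2=c-s_1$, which is at least 1.

All types of a component have the same feasible set. Hence, for low $p$, we have $A(x_p)=\Gamma(x_p)$ and $s_1(U(x_p))=\delta(p)=|A(x_p)|$.

Now let $x\in X_2$. List $\Gamma(x)$ component by component, putting each component after all those it can reach. Suppose that the $j$th processor $p$ lies in a component occupying positions $a+1,\dots,a+b$. Then $\delta(p)\le a+b$, so $s_1(p)\le(a+b)/b\le a+1\le j$. The list has at least $c$ entries, and thus
$$s_2(U(x))\ge\sum_{j=1}^c(c-j)=\frac{c(c-1)}2\ge n-1.$$
Theorem 21 gives the ratio $c+2\le\sqrt{2n}+\frac72$. □

In a tree hierarchy, all edges point towards the root. We use the heavy-path decomposition [8], in which each internal node is joined to a child with a largest subtree. This partitions the nodes into downward paths. The path from the root to any node meets at most $1+\log_2n$ of them, each in an initial segment.

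**Theorem 23.** *On every tree hierarchy, sub-greedy with suitable shares is strictly $(\sqrt n+O(\log^2n))$-competitive.*

**Proof.** Let $\beta=2(1+\log_2n)\ln(n+1)$ and $c=\lceil\sqrt n+\beta\rceil$. Number the nodes of each heavy path $1,2,\dots$ from the top. For a node $p$ with number $j$, put
$$s_1(p)=\frac{2c}{j+1},\qquad s_2(p)=c+1-s_1(p)\ge1.$$

If $p$ is low, let $U(x_p)$ consist of the nodes numbered $\lceil j/2\rceil,\dots,j$ on its heavy path. These are the windows used for linear hierarchies in [6, Lemma 14]. The window has at least $(j+1)/2$ nodes, each with share at least $2c/(j+1)$. So $s_1(U(x_p))\ge c$. Only low types on the same heavy path contribute to $A(x_p)$. Their feasible sets are nested, so $|A(x_p)|<c$.

If $x\in X_2$, then $c\le|\Gamma(x)|\le n$. Let $Q$ consist of the $c$ nodes of $\Gamma(x)$ nearest the root. Then
$$s_1(Q)\le(1+\log_2n)\sum_{j=1}^c\frac{2c}{j+1}\le c\beta.$$
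Hence $s_2(U(x))\ge s_2(Q)\ge c(c-\beta)\ge n$. Theorem 21 gives the ratio $c+3$. □

The $\Omega(\sqrt n)$ lower bound for trees is due to [5]. We include a short argument only to show that the leading constant in Theorem 23 cannot be lowered.

**Proposition 24.** *For every $n\ge2$ there is a tree hierarchy on $n$ processors on which every deterministic algorithm for weighted tasks has ratio at least $\sqrt n$.*

**Proof.** Take a path $H$ of $k=\lfloor\sqrt n\rfloor$ nodes descending from the root, and attach $n-k$ leaves to its lowest node. We use tasks of a common weight and owners as in Section 3.

For each leaf $q$ in turn, create $k+1$ tasks of type $x_q$, with distinct owners in $H\cup\{q\}$. If all are placed on $q$, then $q$ holds $k+1>\sqrt n$ tasks and we stop. Otherwise keep one task placed on $H$, make $q$ its owner, and delete the rest.

After the last leaf, create $k$ tasks with feasible set $H$, owned by the nodes of $H$. Now $H$ holds $n$ tasks, so one of its nodes holds at least $n/k\ge\sqrt n$. □

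## 5. Conclusions and open problems

We have shown that the deterministic ratio in the general case is $\sqrt{2n}+\Theta(n^{1/4})$. The second term has a counterpart in each proof. In the upper bound it arises from the term $-b_i$ in (1), which pays for tasks that the off-line solution keeps inside a protected set. In the lower bound, the guards own such tasks. The coefficient of $(2n)^{1/4}$ remains open: our bounds place it between $1/(3\sqrt3)$ and 1.

Crescenzi et al. [6] asked how well local algorithms can do when $G$ or $n$ is unknown. With time stamps, Theorem 19 shows that the worst-case ratio is $\Theta(\sqrt n)$ even if both are unknown. The leading constant for such algorithms lies between $\sqrt2$ and $5/2$. We do not know its value, nor whether $O(\sqrt n)$ is attainable on all graphs using current loads alone.

Finally, our lower bounds use determinism, since the adversary chooses owners in view of the algorithm's decisions. Randomized algorithms also have ratio $\Omega(\sqrt n)$ [2]. Can they achieve a leading constant smaller than $\sqrt2$?
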